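\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\hat h}

\begin{document}
\title{Planar domains on which accelerated rearrangement\\ can converge only algebraically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accelerated rearrangement method (ARM) of Kao, Mohammadi, and Osting has been observed to converge geometrically, and a geometric rate is known for a one-dimensional variant. We show that geometric convergence can fail in the plane. For the two-phase Poisson energy with any positive phase values, any volume fraction, and any integer $m\ge2$, we construct a smooth simply connected domain whose unique maximizer has a smooth interface and is degenerate of order exactly $2m$. On an open set of initial densities accumulating at this maximizer, the objective error of the classical method is comparable to $k^{-m/(m-1)}$. The same is true for each constant extrapolation weight in $[0,1)$. For large $m$, the errors of ARM and restarted ARM on such a set are comparable to $k^{-2m/(m-1)}$. In the worst case over nearby initial densities, no choice of weights in $[0,1]$ improves the latter exponent. Thus a rate valid on all smooth planar domains cannot have a better exponent than the rates $1/k$ and $1/k^2$ of convex optimization.
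\end{abstract}

\maketitle

\section{Introduction}
Many design problems ask how two materials, available in fixed amounts, should be placed in a domain so as to optimize an energy or an eigenvalue; see, e.g., \cite{CGIKO}. The rearrangement method (RM) is a standard solver for them. Each iteration solves the state equation and moves one phase to a superlevel set of the derivative of the objective.

Few convergence rates are known for RM. Kao, Mohammadi, and Osting proved linear convergence for the one-dimensional Poisson problem \cite{KMO21}. Chambolle, Mazari-Fouquer, and Privat proved convergence in higher dimensions for large volume fractions, where the shape Hessian is coercive \cite{CMP}. Recently, Ferreri and Mazari-Fouquer showed that on the two-dimensional torus RM converges near smooth local optimizers, either geometrically or at least algebraically, depending on a \L ojasiewicz exponent \cite{FM}. They do not determine which exponents occur.

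Kao, Mohammadi, and Osting have also introduced an accelerated method and a restarted variant \cite{KMO26}. From a one-dimensional analysis and experiments in two and three dimensions, they conclude that acceleration improves a geometric rate. They contrast this with Nesterov's method, which improves $O(1/k)$ to $O(1/k^2)$, and they leave the rates in higher dimensions open. We show that this contrast disappears on suitable smooth planar domains.

\subsection*{Formulation of the problem and the methods.}
Let $\Omega\subset\R^2$ be a smooth bounded domain. Fix $0<f_-<f_+$ and $\delta\in(0,1)$, and put $\beta=f_+-f_-$ and $V=\delta|\Omega|$. With $\cA=\{f_-+\beta\chi_D\colon D\subset\Omega,\ |D|=V\}$, the extremal Poisson problem is
\begin{equation}\label{e:P}
J^*=\max_{f\in\cA}J(f),\qquad J(f)=\frac12\int_\Omega fu_f,\qquad -\Delta u_f=f\ \text{in }\Omega,\quad u_f=0\ \text{on }\partial\Omega .
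\end{equation}
Given $f_{-1}=f_0\in\cA$ and weights $\theta_k\in[0,1]$, write $u_k=u_{f_k}=J'(f_k)$ and set
\begin{equation}\label{e:ARM}
f_{k+1}=\arg\max_{f\in\cA}\int_\Omega g_kf,\qquad g_k=u_k+\theta_k(u_k-u_{k-1}).
\end{equation}
RM uses $\theta_k=0$, and the \emph{accelerated rearrangement method} (ARM) uses $\theta_k=k/(k+3)$. The \emph{restarted} method (RARM) uses $\theta_k=(k-k_0)/(k-k_0+3)$, where $k_0=0$ initially. Whenever a step fails to increase $J$, RARM sets $k_0=k$ and repeats that step. In one dimension RM has the asymptotic factor $L=(1-f_-/f_+)(1-\delta)$, and a modified ARM with the best constant weight has the factor $1-\sqrt{1-L}$ \cite{KMO21,KMO26}.

\subsection*{Summary of results and outline.}
For all $f_\pm$ and $\delta$ as above and every integer $m\ge2$, Theorem~\ref{t:domain} gives a smooth simply connected domain on which \eqref{e:P} has a unique maximizer $f^*$. This maximizer is \emph{flat of order $2m$}: its interface is smooth, its Hessian has one null direction, and the reduced objective in that direction is $J^*-\kappa_0a^{2m}+O(a^{2m+1})$ with $\kappa_0>0$. For small $\delta$ the domain is a long rectangle with rounded ends and slightly wavy sides.

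Theorem~\ref{t:rate} gives the rate near such a maximizer. Put $\tau_k=1/(1-\theta_k)$ and $T_k=1+\sum_{j<k}\tau_j$, and assume one of the following.
\begin{itemize}
\item[(W1)] The weight is constant, $\theta_k\equiv\theta\in[0,1)$.
\item[(W2)] For some $\sigma\in(0,1)$ we have $\theta_k\in[0,1)$ and $\tau_{k+1}\le\tau_k+\sigma$ for all $k$, and $m\ge1+128(1-\sigma)^{-2}$.
\end{itemize}
Condition (W2) covers ARM with any restart rule, with $\sigma=1/3$ and $m\ge289$. For an open set of initial densities accumulating at $f^*$, we prove the two-sided estimate
\[
J^*-J(f_k)\asymp T_k^{-m/(m-1)}\qquad\text{for all }k.
\]
Moreover, RARM never restarts from these densities. The rates are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $J^*-J(f_k)$ & $\|f_k-f^*\|_{L^1}$\\ \hline
RM, or a constant weight in $[0,1)$ \ ($m\ge2$) & $k^{-m/(m-1)}$ & $k^{-1/(2m-2)}$\\
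ARM and RARM \ ($m\ge289$) & $k^{-2m/(m-1)}$ & $k^{-1/(m-1)}$
\end{tabular}
\end{center}
Consequently, for each $\eps>0$ there are a fixed domain and a fixed initial density for which the error of RM is not $O(k^{-1-\eps})$, the errors of ARM and RARM are not $O(k^{-2-\eps})$, and the densities converge more slowly than $k^{-\eps}$. If the initial density may depend on the number of steps, the lower bound $ck^{-2m/(m-1)}$ holds for all $m\ge2$ and all weights in $[0,1]$, however they are chosen.

The exponents are those of gradient and inertial dynamics on the function $a^{2m}$; for Nesterov's differential equation see \cite{ACPR,ADR}. A growth condition on $\tau_k$ like the one in (W2) appears in \cite{AC}. Slow convergence at degenerate critical points is also familiar in geometric analysis \cite{AS,CCR}. Our contribution is to realize every even order of degeneracy at the global maximizer of \eqref{e:P} by choosing only the domain, and to prove two-sided rates for the thresholding iteration itself.

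Section~\ref{s:dyn} analyzes the iteration, Section~\ref{s:dom} constructs the domains, and Section~\ref{s:disc} lists some remaining questions.

\section{Convergence rates near a flat maximizer}\label{s:dyn}
Let $G_\Omega$ be the Dirichlet Green function and $w_\Omega=\int G_\Omega(\cdot,P)\,dP$ the torsion function. Up to an additive constant, $J(f_-+\beta\chi_D)=\beta\cE_\Omega(D)$, where
\[
\cE_\Omega(D)=f_-\int_Dw_\Omega+\frac\beta2\int_D\int_DG_\Omega .
\]
This functional increases with $\Omega$ and is strictly convex in $\chi_D$. A maximizer therefore also maximizes the linearized functional. The level sets of its state $u$ are null because $-\Delta u>0$, so the maximizer is a set $\{u>c\}$.

\subsection{Expansion of the thresholding step}
We use the coordinates $X(\phi,s)=P_0+\sqrt{2s}\,(\cos\phi,\sin\phi)$, $\phi\in\T$, whose area element is $ds\,d\phi$. For a positive $h\in C(\T)$, let $D_h=\{s<h(\phi)\}$ and $X_h(\phi)=X(\phi,h(\phi))$, so that $|D_h|=\int h$. We also allow $D_h$ to be a union of two such sets with disjoint closures, in which case $\T$ denotes two circles. We write $f_h$, $u_h$, $J(h)$, $\cE(h)$ for the associated quantities, and $\|\cdot\|$ for the supremum norm. Define
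\begin{gather*}
\cG(h)=u_h\circ X_h,\qquad n_h=-(\partial_su_h)\circ X_h,\\
\cS_h\xi=\beta\int_\T G_\Omega(X_h(\cdot),X_h(\phi'))\,\xi(\phi')\,d\phi',\qquad Q_h(\xi)=\int_\T(\cS_h\xi-n_h\xi)\,\xi .
\end{gather*}

\begin{lem}\label{l:pot}
Let $\Omega$ be a smooth bounded domain or a strip. The following hold locally uniformly in $h\in C^1(\T)$ with $\overline{D_h}\subset\Omega$.

\noindent(i) If $\tilde h\in C(\T)$ and $\|\tilde h-h\|\le\eta$ with $\eta$ small, then
\begin{gather*}
\|u_{\tilde h}-u_h\|_{C^1}\le C\eta|\log\eta|,\qquad
\|(u_{\tilde h}-u_h)\circ X_h-\cS_h(\tilde h-h)\|\le C\eta^2|\log\eta|,\\
\cE(\tilde h)-\cE(h)=\int\cG(h)(\tilde h-h)+O(\eta^2).
\end{gather*}
(ii) The maps $\cG$, $n$, $\cS$ are $C^\infty$ from $C^1(\T)$ to $C^1(\T)$, $C(\T)$, and $\mathcal L(L^2(\T),C(\T))$, respectively. Moreover $\cG'(h)=\cS_h-n_h$, so $Q_h$ is the Hessian of $\cE$.

\noindent(iii) If $\cG(h)$ is constant and $n_h>0$, then $h$ and $n_h$ are smooth and $\cS_h$ maps $H^r(\T)$ to $H^{r+1}(\T)$ for all $r\ge0$. In particular, $\cS_h$ is compact on $C^1(\T)$.
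\end{lem}

\begin{proof}
(i) We have $(u_{\tilde h}-u_h)(P)=\beta\int_\T\int_{h(\phi')}^{\tilde h(\phi')}G_\Omega(P,X(\phi',s))\,ds\,d\phi'$ and $|\nabla G_\Omega(P,P')|\le C/|P-P'|$. For $P$ near the curve, with angle $\phi$, split the integral at $|\phi'-\phi|=\eta$. The outer part contributes $O(\eta\int_\eta^1dt/t)$ to the first estimate and $O(\eta^2\int_\eta^1dt/t)$ to the second. The inner part covers an area $O(\eta^2)$ and contributes $O(\eta)$ and $O(\eta\int_0^\eta|\log t|\,dt)$. The third estimate holds because $u_h$ is Lipschitz and $\sup|u_{\tilde h}-u_h|=O(\eta)$.

(ii) Only the logarithmic part of $G_\Omega$ needs attention. By the divergence theorem, the logarithmic potential of $D_h$ and its gradient at $X_h(\phi)$ are integrals over $\phi'$. The integrands are polynomial in $X_h(\phi)$, $X_h(\phi')$, $X_h'(\phi')$ and affine in
\[
\log|X_h(\phi)-X_h(\phi')|=\log|e^{i\phi}-e^{i\phi'}|+\log\left|\frac{X_h(\phi)-X_h(\phi')}{e^{i\phi}-e^{i\phi'}}\right| .
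\]
(For points on different circles there is no singularity.) The last quotient does not vanish, and it is a bounded linear function of $X_h\in C^1$ with values in $C(\T^2)$. Hence $\cS_h$, $u_h\circ X_h$, and $\nabla u_h\circ X_h$ depend smoothly on $h$, the last two in $C(\T)$. The same is then true of $\partial_\phi\cG(h)=X_h'\cdot\nabla u_h\circ X_h$. The formula for $\cG'$ follows from (i).

(iii) Since $u_h\in C^{1,1/2}$, its regular level curve $\partial D_h$ is $C^{1,1/2}$. A single-layer potential with a $C^{j-1,1/2}$ density on a $C^{j,1/2}$ curve is $C^{j,1/2}$ up to the curve from either side \cite{Mi}. Up to a smooth term, $\nabla u_h$ is such a potential, with density proportional to the normal. As the normal equals $-\nabla u_h/|\nabla u_h|$, induction on $j$ gives smoothness. On a smooth curve $\cS_h$ is a pseudodifferential operator of order $-1$.
\end{proof}

\begin{defn}\label{d:flat}
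Let $m\ge2$. A maximizer $f^*=f_{h^*}$ of \eqref{e:P}, with $h^*\in C^1(\T)$ and state $u^*$, is \emph{flat of order $2m$} if the following hold.
\begin{itemize}
\item[(F1)] For some $c^*>0$ we have $\{u^*>c^*\}=D_{h^*}$ and $\{u^*\ge c^*\}=\overline{D_{h^*}}$, and $n_{h^*}>0$.
\item[(F2)] For some smooth $e_0\ne0$ with $\int e_0=0$, the form $Q_{h^*}$ is negative definite on $\{1,e_0\}^\perp\subset L^2(\T)$.
\item[(F3)] There is a smooth curve $a\mapsto\hh_a\in C^1(\T)$ with $\hh_0=h^*$ and
\begin{equation}\label{e:curve}
\int\hh_a=V,\qquad\int e_0\,\partial_a\hh_a>0,\qquad\cG(\hh_a)\in\operatorname{span}\{1,e_0\},
\end{equation}
along which $J(\hh_a)=J^*-\kappa_0a^{2m}+O(a^{2m+1})$ for some $\kappa_0>0$.
\end{itemize}
\end{defn}

Throughout the paper $p=2m-1$. For the rest of this section, fix a flat maximizer. For $h$ near $h^*$, let $B_h\zeta=(\zeta-\bar\zeta)/n_h$, where the constant $\bar\zeta$ is chosen so that $\int B_h\zeta=0$. Put $A_h=B_h\cS_h$ and $A=A_{h^*}$. On functions of mean zero we use the inner product $\langle\xi,\xi'\rangle=\int n_{h^*}\xi\xi'$. Then $\langle B_{h^*}\zeta,\xi\rangle=\int\zeta\xi$. Hence $A$ is compact, self-adjoint, and nonnegative, and $Q_{h^*}(\xi)=\langle(A-I)\xi,\xi\rangle$. This is a version of the diagonalization of the shape Hessian in \cite{CMP}.

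\begin{lem}\label{l:normal}
There are a unit vector $e$ with $Ae=e$ and a number $\Lambda\in(0,1)$ with $0\le A\le\Lambda$ on $e^\perp$. There are also $\kappa>0$ and a smooth curve in $C^1(\T)$ through $h^*$, again denoted $\hh_a$, such that $\int\hh_a=V$, $\langle\hh_a-h^*,e\rangle=a$, $\partial_a\hh_0=e$, and
\begin{equation}\label{e:normal}
B_{\hh_a}\cG(\hh_a)=-\kappa a^pe+O(a^{p+1}),\qquad A_{\hh_a}\partial_a\hh_a=\partial_a\hh_a+O(a^{p-1}).
\end{equation}
Along this curve $\frac d{da}J(\hh_a)=-\beta\kappa a^p+O(a^{p+1})$.
\end{lem}

\begin{proof}
Start with the curve in (F3), scaled so that $e=\partial_a\hh_0$ is a unit vector. Write $\cG(\hh_a)=c(a)+\lambda(a)e_0$. Since $\frac d{da}J(\hh_a)=\beta\lambda(a)\int e_0\partial_a\hh_a$, we have $\lambda(a)=-\lambda_0a^p+O(a^{p+1})$ with $\lambda_0>0$. The derivative of $h\mapsto B_h\cG(h)$ at $h^*$ is $A-I$ on functions of mean zero, so $Ae=e$. Together with (F2), this gives $Q_{h^*}(\xi)<0$ for every $\xi\notin\R e$ of mean zero. Compactness of $A$ yields $\Lambda$.

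Decompose $\lambda_0B_{h^*}e_0=\kappa e+(A-I)\zeta$ with $\zeta\in e^\perp$. Here $\kappa=\lambda_0\int e_0e>0$, and $\zeta$ is smooth by Lemma~\ref{l:pot}(iii). Replace $\hh_a$ by $\hh_a+a^p\zeta$ and reparametrize by $\langle\hh_a-h^*,e\rangle$. This gives the first identity in \eqref{e:normal}, and with it the formula for $\frac d{da}J$. Modulo constants, the smooth function $a\mapsto\cG(\hh_a)$ is $O(a^p)$, so its derivative is $O(a^{p-1})$. Applying $B_{\hh_a}$ to that derivative gives the second identity.
\end{proof}

\begin{lem}\label{l:step}
Let $\hh$ be close to $h^*$ in $C^1$, with $\int\hh=V$. Let $h,\tilde h\in C(\T)$, and suppose that $\|h-\hh\|$, $\|\tilde h-\hh\|$, and $\|B_{\hh}\cG(\hh)\|$ are at most $\eta$, where $\eta$ is small. If $\theta\in[0,1]$ and $\|g-(1+\theta)u_h+\theta u_{\tilde h}\|_{C^1}\le\eta^2$, then $\int gf$ has a unique maximizer $f_{h^+}$ in $\cA$, and
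\[
h^+=\hh+B_{\hh}\cG(\hh)+A_{\hh}\big((1+\theta)h-\theta\tilde h-\hh\big)+O(\eta^2|\log\eta|).
\]
\end{lem}

\begin{proof}
The function $g$ is $C^1$-close to $u^*$. By (F1), its superlevel set of area $V$ is a set $D_{h^+}$, and $-\partial_sg\asymp1$ in a fixed neighborhood of $\partial D_{h^*}$ containing $\partial D_{h^+}$. Put $y=(1+\theta)h-\theta\tilde h-\hh$ and $\bar h=\hh+B_{\hh}(\cG(\hh)+\cS_{\hh}y)$. The gradient of $u_{\hh}$ is log-Lipschitz because its Laplacian is bounded. Hence Lemma~\ref{l:pot}(i) gives $\partial_sg=-n_{\hh}+O(\eta|\log\eta|)$ for $|s-\hh|\le C\eta$, and
\[
g\circ X_{\bar h}=\cG(\hh)+\cS_{\hh}y-n_{\hh}(\bar h-\hh)+O(\eta^2|\log\eta|)=\bar c+O(\eta^2|\log\eta|)
\]
for a constant $\bar c$. Since $\int\bar h=\int h^+$, the difference $h^+-\bar h$ cannot have a strict sign. The threshold is therefore $\bar c+O(\eta^2|\log\eta|)$, and the claim follows.
\end{proof}

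\subsection{Reduction to a scalar recurrence}
We now use the curve of Lemma~\ref{l:normal}. For $a_0>0$, consider initial densities $f_0\in\cA$ with
\begin{equation}\label{e:init}
\|u_0-u_{\hh_{a_0}}\|_{C^1}<a_0^{4m}.
\end{equation}
By elliptic regularity these form a relatively open subset of $\cA$ in the $L^1$ topology. Put $h_{-1}=h_0=\hh_{a_0}$. For $k\ge1$, as long as $f_k$ has the form $f_{h_k}$, write
\[
h_k=\hh_{a_k}+\xi_k,\qquad\xi_k\in e^\perp,\qquad v_k=a_{k-1}-a_k .
\]
Set $v_0=0$ and $\xi_{-1}=\xi_0=0$.

\begin{lem}\label{l:red}
For each $C_1>0$, the following holds if $a_0$ is small enough, for all weights in $[0,1]$. Assume \eqref{e:init}, and assume that for all $j\le k$
\[
a_j>0,\qquad0\le v_j\le C_1a_j^m,\qquad\|\xi_j\|\le a_j^{p+1/2}.
\]
Then $f_{k+1}=f_{h_{k+1}}$ is uniquely defined, $a_{k+1}>0$, $\|\xi_{k+1}\|\le a_{k+1}^{p+1/2}$, and
\begin{equation}\label{e:scalar}
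v_{j+1}=\theta_jv_j+\kappa_ja_j^p,\qquad a_{j+1}=a_j-v_{j+1},\qquad\kappa/2\le\kappa_j\le2\kappa
\end{equation}
for all $j\le k$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{l:step} at step $j$ with $\hh=\hh_{a_j}$ and $\eta=Ca_j^m$. For $j=0,1$ the hypothesis on $g$ follows from \eqref{e:init}. With $\tilde\xi_j=(1+\theta_j)\xi_j-\theta_j\xi_{j-1}$, the argument of $A_{\hh}$ is $-\theta_jv_j\partial_a\hh_{a_j}+\tilde\xi_j+O(v_j^2)$. The quantities $v_j^2$, $a_j^{p-1}v_j$, and $\|(A_{\hh}-A)\tilde\xi_j\|$ are all $O(a_j^{p+1})$. Thus \eqref{e:normal} gives
\begin{align*}
h_{j+1}&=\hh_{a_j}-\theta_jv_j\partial_a\hh_{a_j}-\kappa a_j^pe+A\tilde\xi_j+O(a_j^{p+1}|\log a_j|)\\
&=\hh_{a_j-\theta_jv_j-\kappa a_j^p}+A\tilde\xi_j+O(a_j^{p+3/4}).
\end{align*}
Taking the inner product with $e$ proves \eqref{e:scalar}. In particular, the ratios $a_{j+1}/a_j$ are uniformly close to $1$. The remaining component is $\xi_{j+1}=A\tilde\xi_j+O(a_j^{p+3/4})$.

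The homogeneous recurrence $\xi_{j+1}=A\tilde\xi_j$ contracts for arbitrary weights. Indeed, consider an eigenvalue $\lambda\in[0,\Lambda]$, and let $\xi^+=\lambda(\xi+\theta d)$ and $d^+=\xi^+-\xi$. Then
\[
(1-\lambda)(\xi^+)^2+\lambda(d^+)^2=\lambda\big[(1-\lambda)\xi^2+\lambda\theta^2d^2\big]\le\Lambda\big[(1-\lambda)\xi^2+\lambda d^2\big].
\]
So its solutions decay in $L^2$ by a factor $C\Lambda^{i/2}$ over $i$ steps. The same holds in the supremum norm, since $A$ maps $L^2$ boundedly to $C(\T)$. By superposition,
\[
\|\xi_{k+1}\|\le C\sum_{j\le k}\Lambda^{(k-j)/2}a_j^{p+3/4}\le C'a_{k+1}^{p+3/4}\le a_{k+1}^{p+1/2}.\qedhere
\]
\end{proof}

The next lemma shows that the momentum never carries $a_k$ past zero.

\begin{lem}\label{l:scalar}
Assume (W1), in which case set $\sigma=1/2$, or (W2). Let $a_0>0$ be small in terms of $m,\kappa,\sigma,\theta_0$, and put
\[
t_k=\frac{a_0^{1-p}}{(p-1)\kappa}+\sum_{j<k}\tau_j .
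\]
Every finite or infinite solution of \eqref{e:scalar} with $v_0=0$ satisfies
\[
a_k>0,\qquad c\,t_k\le a_k^{1-p}\le Ct_k,\qquad0\le v_k\le C_1a_k^m,
\]
with positive constants depending only on $m,\kappa,\sigma$.
\end{lem}

\begin{proof}
Summing $\tau_{j+1}^2-\tau_j^2\le\sigma(\tau_{j+1}+\tau_j)$ gives $\tau_k^2\le2\sigma t_k+\sigma\tau_k$ once $2\sigma t_0\ge\tau_0^2$. Let $\gamma=2/\sqrt{m-1}$. For large $t_0$ it follows that
\begin{equation}\label{e:tau}
\tau_k^2\le(1+\sigma)t_k,\qquad\gamma\tau_k\le\tfrac14(1-\sigma)\sqrt{t_k}.
\end{equation}
Under (W2) the second inequality follows from the first and the bound on $m$. Under (W1) it holds because $\tau_k$ is constant.

Define $N_0=1$ and $N_j=1+\theta_jN_{j-1}$. Since $\theta_j\tau_j=\tau_j-1$,
\[
\tau_j-2N_j=\theta_j(\tau_j-2N_{j-1})-1\le(\tau_{j-1}-2N_{j-1})_+-(1-\sigma).
\]
Hence $\sum_j(\tau_j-2N_j)_+$ is bounded in terms of $\tau_0$ and $\sigma$, and we may assume that it is at most $t_0$.

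We prove by induction that $a_k>0$ and $0\le v_k\le\gamma a_k/\sqrt{t_k}$. Suppose this holds up to $k$. Then $a_0,\dots,a_k$ decrease, so $v_{j+1}\ge\frac\kappa2N_ja_j^p$ for $j\le k$. By convexity, $a_{j+1}^{1-p}-a_j^{1-p}\ge(p-1)\frac\kappa2N_j$ for $j<k$. Summation gives
\begin{equation}\label{e:upper}
a_k^{1-p}\ge\tfrac14(p-1)\kappa\,t_k,\qquad\text{hence}\qquad\kappa_ka_k^{p-1}\le\gamma^2/t_k .
\end{equation}
Put $r=\gamma/\sqrt{t_k}$. By \eqref{e:tau} and \eqref{e:upper},
\[
0\le v_{k+1}\le ra_k(1-1/\tau_k+r)\le ra_k,\qquad a_{k+1}\ge(1-r)a_k\ge\tfrac34a_k .
\]
Also $\sqrt{t_k/t_{k+1}}\ge1-\tau_k/(2t_k)\ge1-(1+\sigma)/(2\tau_k)$. Therefore
\[
\frac{\gamma a_{k+1}}{\sqrt{t_{k+1}}}\ge ra_k\Big(1-r-\frac{1+\sigma}{2\tau_k}\Big)\ge ra_k\Big(1-\frac1{\tau_k}+r\Big)\ge v_{k+1},
\]
which completes the induction.

For the opposite bound, let $z_k=a_k-(\tau_k-1)v_k/(1-\sigma)$. By \eqref{e:tau}, $\frac34a_k\le z_k\le a_k$. Moreover,
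\[
(\tau_{k+1}-1)v_{k+1}\le\tau_kv_{k+1}-(1-\sigma)v_{k+1}=(\tau_k-1)v_k+\tau_k\kappa_ka_k^p-(1-\sigma)v_{k+1},
\]
so $z_k-z_{k+1}\le2\kappa\tau_ka_k^p/(1-\sigma)$. By convexity,
\[
z_{k+1}^{1-p}-z_k^{1-p}\le(p-1)z_{k+1}^{-p}(z_k-z_{k+1})\le C\tau_k .
\]
Thus $a_k^{1-p}\le z_k^{1-p}\le Ct_k$. Finally, $v_k\le\gamma a_k/\sqrt{t_k}\le C_1a_k^{(p+1)/2}=C_1a_k^m$.
\end{proof}

\begin{thm}[Algebraic rates near a flat maximizer]\label{t:rate}
Let $f^*$ be a maximizer of \eqref{e:P} that is flat of order $2m$.

\smallskip\noindent
(i) Assume (W1) or (W2). There is a relatively $L^1$-open set $\mathcal O\subset\cA$, with $f^*$ in its closure, such that for $f_0\in\mathcal O$ the iterates \eqref{e:ARM} are uniquely defined, $J(f_k)$ is strictly increasing, and
\[
J^*-J(f_k)\asymp T_k^{-m/(m-1)},\qquad\|f_k-f^*\|_{L^1}\asymp T_k^{-1/(2m-2)}.
\]
The implied constants may depend on $f_0$. These constants and $\mathcal O$ depend on the weights only through $\theta_0$ and $\sigma$. If $m\ge289$, then RARM coincides with ARM on the set $\mathcal O$ for $\theta_0=0$, $\sigma=1/3$.

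\smallskip\noindent
(ii) There are $c>0$ and initial densities $f_0^{(N)}\in\cA$, $N\ge1$, converging to $f^*$ in $L^1$, such that for every choice of weights in $[0,1]$ the iterates from $f_0^{(N)}$ satisfy
\[
J^*-J(f_k)\ge cN^{-2m/(m-1)}\qquad(0\le k\le N).
\]
\end{thm}

\begin{proof}
(i) Take $C_1$ from Lemma~\ref{l:scalar}, and let $\mathcal O$ be the union of the sets \eqref{e:init} over all sufficiently small $a_0$. Applying Lemmas~\ref{l:red} and~\ref{l:scalar} alternately shows that their conclusions hold for every $k$. Hence $a_k\asymp T_k^{-1/(2m-2)}$, and $\|f_k-f^*\|_{L^1}=\beta\|h_k-h^*\|_{L^1}\asymp a_k$ for $k\ge1$. By Lemma~\ref{l:pot}(i) and \eqref{e:normal},
\begin{equation}\label{e:Jk}
J(f_k)=J(\hh_{a_k})+O(a_k^{2p+1/2}).
\end{equation}
For $k=0$ this follows from \eqref{e:init} and $J(f)=\frac12\int|\nabla u_f|^2$. Thus $J^*-J(f_k)\asymp a_k^{2m}$. Furthermore, $J(\hh_{a_{k+1}})-J(\hh_{a_k})\ge ca_k^pv_{k+1}\ge c'a_k^{2p}$, which dominates the error in \eqref{e:Jk}. So $J(f_k)$ increases strictly. In particular, RARM accepts every ARM step.

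(ii) Let $C_1=2^{m+1}\kappa$, and start at $\hh_{a_0}$ with $a_0=c_1N^{-1/(m-1)}$. Here $c_1\le1$ is small enough for Lemma~\ref{l:red}, and $4\kappa c_1^{2m-2}\le1$. By induction, \eqref{e:scalar} gives for $k\le N$
\[
0\le v_k\le2\kappa ka_0^p\le2\kappa a_0^m,\qquad a_k\ge a_0-2\kappa N^2a_0^p\ge a_0/2 .
\]
These bounds imply $v_k\le C_1a_k^m$, so the lemma applies at each step. Now use \eqref{e:Jk}.
\end{proof}

\section{Domains with a flat maximizer}\label{s:dom}

\begin{thm}[Every even order occurs]\label{t:domain}
Let $0<f_-<f_+$, $\delta\in(0,1)$, and let $m\ge2$ be an integer. There is a bounded simply connected $C^\infty$ domain $\Omega\subset\R^2$ on which \eqref{e:P} has a unique maximizer, and this maximizer is flat of order $2m$. If $\delta$ is small in terms of $f_\pm$ and $m$, then $\Omega$ can be taken star-shaped.
\end{thm}

The construction starts from an infinite strip, along which a maximizer slides at no cost. We show that, for a suitable area, this is the only degeneracy. We then bend the sides to prescribe the Taylor expansion of the energy in the sliding direction.

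\subsection{The extremal Poisson problem on a strip}
Let $S=\R\times(-1,1)$. Then $w_S=(1-y^2)/2$ and
\[
G_S=\frac1{4\pi}\log\frac{\cosh\frac\pi2(x-x')+\cos\frac\pi2(y+y')}{\cosh\frac\pi2(x-x')-\cos\frac\pi2(y-y')},
\]
which decreases strictly in $|x-x'|$ and decays exponentially. Extend $\cE_S$ to densities $0\le\rho\le1$, and let $M(W)$ be its supremum subject to $\int\rho=W$. All states lie between $0$ and $f_+/2$. Hence $\cE_S$ is Lipschitz in $L^1$, $M$ is continuous, and $M(W)\le f_+W/2$. Placing compactly supported competitors side by side shows that $M$ is superadditive. A centered rectangle of area $W$ and small half-height $t$ has energy at least $f_-W(\frac12-\frac{t^2}6)+ctW$, so
\begin{equation}\label{e:novanish}
M(W)>f_-W/2\qquad(W>0).
\end{equation}

\begin{lem}\label{l:strip}
For each $W>0$, the value $M(W)$ is attained. After a horizontal translation, every maximizer is the indicator of a bounded set $D=\{u>c\}$ with $c>f_-/2$. Its state $u$ is even in $x$ and $y$, with $\partial_xu<0$ for $x>0$ and $\partial_yu<0$ for $y>0$. If $|D_j|\to W$ and $\cE_S(D_j)\to M(W)$, then a subsequence of translates of $D_j$ converges in $L^1$ to a maximizer.
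\end{lem}

\begin{proof}
We use concentration-compactness \cite{Li}. Suppose that $\int\rho_j\to W$ and that $\rho_j$ converges weak-$*$ to $\rho$, of mass $W_1$. Choose $r_j\to\infty$ so slowly that $\int_{|x|<r_j}\rho_j\to W_1$, and let $\rho_j'=\rho_j\chi_{|x|\ge r_j}$. The sequence $\rho_j-\rho_j'$ is tight, and $G_S\rho_j'$ is bounded and tends to zero locally uniformly. Hence
\begin{equation}\label{e:split}
\cE_S(\rho_j)=\cE_S(\rho)+\cE_S(\rho_j')+o(1).
\end{equation}
Call a sequence \emph{vanishing} if its mass in $\{|x-a|<1\}$ tends to zero uniformly in $a$. Its Green potential then tends to zero uniformly, so its energy is at most $f_-/2$ times its mass, up to $o(1)$.

By the Riesz rearrangement inequality there is a maximizing sequence that is symmetric decreasing in $x$. For it, $\rho_j'$ is vanishing. If $W_1<W$, then \eqref{e:split} and \eqref{e:novanish} give $M(W)<M(W_1)+M(W-W_1)$, contrary to superadditivity. So $\rho$ is a maximizer.

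By strict convexity, every maximizer is the indicator of a set $D=\{u>c\}$. The strict Riesz inequality \cite[Theorem~3.9]{LL} shows that almost all horizontal sections of $D$ are intervals with a common center, which we take to be $0$. Steiner symmetrization in $y$ does not decrease $\int_D\int_DG_S=\max_{v\in H_0^1}(2\int_Dv-\int|\nabla v|^2)$. It strictly increases $\int_Dw_S$ unless $D$ is already Steiner symmetric. So $D$ is Steiner symmetric in both variables. The bounded functions $-\partial_xu$ and $-\partial_yu$ are then superharmonic in the right and upper half-strips, respectively. They have nonnegative boundary values and do not vanish identically, so they are positive there.

Suppose $D$ is unbounded. Then $D=\{|y|<t(x)\}$ with $0<t(x)\downarrow0$ as $x\to\infty$, and $c\le\lim u(x,0)=f_-/2$. But for large $x$ the set $D$ contains $(x-1,x)\times(-t(x),t(x))$, so
\[
c=u(x,t(x))\ge\tfrac12f_-(1-t(x)^2)+c't(x)>f_-/2 .
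\]
Thus $D$ is bounded, and $c\ge u(x,0)>f_-/2$ for large $x$.

Disjoint translates of two bounded maximizers interact positively, so $M$ is strictly superadditive. By \eqref{e:novanish}, the sequence $\chi_{D_j}$ is not vanishing. Hence $W_1>0$ after translating and passing to a subsequence. Then \eqref{e:split} forces $W_1=W$. The weak limit is a maximizer, hence an indicator, and the convergence holds in $L^1$.
\end{proof}

The next lemma is a variant of the nodal-line arguments of \cite{Lin,DGP}. Related kernel results for maximizing vortex patches in bounded convex domains appear in \cite{CWW}. A \emph{nodal domain} of $z$ is a component of $\{z\ne0\}\subset S$.

\begin{lem}\label{l:nodal}
Let $z$ be the Green potential in $S$ of a compactly supported signed measure of total mass zero. Suppose that $z$ is continuous and even in $x$ and $y$, and that each nodal domain meets both coordinate axes. Then $z=0$ near $\partial S$.
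\end{lem}

\begin{proof}
The function $\partial_yz(\cdot,1)$ is even and has integral zero. If it is not identically zero, it has opposite signs at two points $0<x_1<x_2$. Short vertical segments below $(x_1,1)$ and $(x_2,1)$ lie in nodal domains of opposite signs. Within these domains, join $(x_1,1)$ to $\{y=0\}$ and $(x_2,1)$ to $\{x=0\}$. Fold both paths by $(x,y)\mapsto(|x|,|y|)$, which preserves $z$. The folded paths lie in $[0,\infty)\times[0,1]$, and their endpoints alternate along its boundary. They must meet, which is impossible. So $z$ has zero Cauchy data on $\partial S$, and it is harmonic near $\partial S$.
\end{proof}

Put $\mu=f_+/(16\pi)$; this particular value matters only in Section~\ref{s:alldelta}. Let $V_0$ maximize $M(W)-\mu W^2$ over $W\ge0$. By \eqref{e:novanish}, $V_0>0$. By Lemmas~\ref{l:strip} and~\ref{l:pot}(iii), a centered maximizer of area $V_0$ has the form $D^0=D_{h^0}=\{u^0>c_0\}$, with $h^0$ smooth and $n_{h^0}>0$. For small $a$, let $h_a^0$ describe $D^0+(a,0)$, and put
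\[
e_0=\partial_ah_a^0|_{a=0}=-(\partial_xu^0\circ X_{h^0})/n_{h^0}.
\]

\begin{lem}\label{l:nondeg}
The centered maximizer $D^0$ of area $V_0$ is unique. For $\xi\in L^2(\T)$ we have $Q_{h^0}(\xi)\le4\mu(\int\xi)^2$, with equality only if $\xi\in\R e_0$.
\end{lem}

\begin{proof}
Any centered maximizer of area $V_0$ maximizes $\cE_S(h)-\mu(\int h)^2$ without an area constraint. Hence
\begin{equation}\label{e:second}
c_0=2\mu V_0,\qquad Q_{h^0}(\xi)\le2\mu\Big(\int\xi\Big)^2 .
\end{equation}
Below, $H$ is the open right or upper half-strip, and $\mathbf e$ is $(1,0)$ or $(0,1)$ accordingly.

\emph{Uniqueness.} Let $D_i=\{u_i>c_0\}$, $i=1,2$, be centered maximizers; their thresholds agree by \eqref{e:second}. Suppose $u_1-u_2$ has a nodal domain $N\subset H$, say with $u_1>u_2$ there. We use the sliding method \cite{BN}. Extend $u_1$ by zero and put $z_t=u_1(\cdot+t\mathbf e)-u_2$ for $t\ge0$. Since $u_1\ge0$,
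\[
-\Delta z_t\le\beta\big(\chi_{\{u_1(\cdot+t\mathbf e)>c_0\}}-\chi_{\{u_2>c_0\}}\big)\quad\text{in }H .
\]
By monotonicity, $z_t\le0$ on $\partial N$, and $z_t<0$ on $\partial N\cap S$ if $t>0$. In $N$, the bounded function $z_t$ is subharmonic outside the compact set $K=\overline N\cap\overline{D_1}\subset S$. So $z_t\le0$ on $K$ implies $z_t\le0$ on $N$. In particular, $K$ is nonempty and $\max_Kz_0>0$.

For large $t$ we have $\max_Kz_t<0$, because $u_2>f_-w_S$. Choose $t>0$ with $\max_Kz_t=0$. This maximum is attained in $N$, and $z_t\le0$ on $N$. The displayed inequality now makes $z_t$ subharmonic in all of $N$. Thus $z_t\equiv0$ in $N$, contrary to the strict inequality on $\partial N\cap S$.

By symmetry, every nodal domain therefore meets both axes. Lemma~\ref{l:nodal} and unique continuation give $u_1=u_2$ outside $D_1\cup D_2$. Both states equal $c_0$ at the point where a ray from the origin leaves this union. Both decrease strictly along the ray, so $D_1=D_2$.

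\emph{Nondegeneracy.} The inequality follows from \eqref{e:second}. If equality holds, then $\int\xi=0$ and $\xi$ is a null vector of the semidefinite form $Q_{h^0}-2\mu(\int\cdot)^2$. Hence $\cS_{h^0}\xi=n_{h^0}\xi$. Let $z=\beta\int G_S(\cdot,X_{h^0}(\phi))\xi(\phi)\,d\phi$, and let $\omega$ be $\beta/|\nabla u^0|$ times arclength on $\partial D^0$. Then $z$ is bounded and continuous, and
\[
z\circ X_{h^0}=n_{h^0}\xi,\qquad-\Delta z=z\omega,\qquad\int z\,d\omega=0 .
\]
The function $U=-\partial_{\mathbf e}u^0$ also solves $-\Delta U=U\omega$, and it is positive in $H$.

Consider any bounded continuous solution $\tilde z$ of this equation that vanishes on $\partial S$ and has a nodal domain $N\subset H$. We claim that $H$ is the right half-strip and $N=H$. Put $\zeta=|\tilde z|\chi_N$, $\zeta'=G_H(\zeta\omega)$, and $U'=G_H(U\omega)$. The function $\zeta-\zeta'$ is harmonic in $N$ and satisfies the sub-mean inequality at the other points of $H$. So it is subharmonic, and $\zeta\le\zeta'$. Likewise $U-U'$ is harmonic and nonnegative. Therefore
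\[
\int_HU\zeta\,d\omega\le\int_HU\zeta'\,d\omega=\int_HU'\zeta\,d\omega\le\int_HU\zeta\,d\omega .
\]
Equality holds throughout. The strong maximum principle gives first $\zeta=\zeta'>0$ in $H$, and then $U=U'$. The latter is impossible in the upper half-strip, where $U>0$ on $\{y=1\}$. This proves the claim.

Decompose $z$ by parity; each part solves the same equation. The part that is odd in $y$ vanishes by the claim. From the part that is odd in $x$, subtract a multiple of $\partial_xu^0$ so as to create a zero in the right half-strip. By the claim, the difference vanishes. The part that is even in both variables has $\omega$-integral zero, so the right half-strip is not one of its nodal domains. All its nodal domains therefore meet both axes. By Lemma~\ref{l:nodal} it vanishes outside $D^0$, and hence everywhere. Thus $z\in\R\,\partial_xu^0$ and $\xi\in\R e_0$.
\end{proof}

\subsection{Bending and truncating the strip}
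Let $\cP_\pm(x,P)=|\partial_yG_S((x,\pm1),P)|$ be the Poisson kernels of $S$. For $D\subset S$ of finite area, define
\[
q_D=\sum_\pm\Big(f_-K_\pm+\frac\beta2K_\pm^2\Big),\qquad K_\pm(x)=\int_D\cP_\pm(x,P)\,dP .
\]
The map $\chi_D\mapsto q_D$ is continuous from $L^1(S)$ to $L^1(\R)$. The function $q=q_{D^0}$ is positive, even, and exponentially decaying.

The convolutions $\psi*q$ with $\psi\in C_c^\infty(\R)$ are dense in $C_0^{2m}(\R)$, the space of functions whose derivatives of order at most $2m$ are continuous and vanish at infinity. Indeed, an annihilating functional is a finite sum of derivatives of finite measures. Its Fourier transform is continuous and vanishes wherever the analytic function $\hat q$ does not, so it is zero.

A dense subspace is also dense in each closed affine subspace of finite codimension. We may therefore approximate $-\exp(-a^{2m})$ closely by a function $\psi_0*q$ whose derivatives of orders $1,\dots,p$ vanish at $0$. We may also choose $\psi_i\in C_c^\infty$ with $(\psi_i*q)^{(j)}(0)=\delta_{ij}$ for $1\le i,j\le p$. For $\alpha\in\R^p$ with $|\alpha|\le1$, put
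\[
b_\alpha=C_0+\psi_0+\sum_i\alpha_i\psi_i,\qquad\Phi_\alpha=b_\alpha*q,
\]
where the constant $C_0$ makes all $b_\alpha$ positive. For every small $a_*>0$ there is $\varrho>0$ such that, for $|\alpha|\le\varrho$,
\begin{equation}\label{e:Phi}
\Phi_\alpha^{(j)}(0)=\alpha_j\ \ (1\le j\le p),\qquad\min_{|a|\le a_*}\Phi_\alpha^{(2m)}(a)>0,\qquad\inf_{|a|\ge a_*/2}\Phi_\alpha(a)>\Phi_\alpha(0).
\end{equation}

For small $\eps$, let $S_\eps=\{|y|<1-\eps b_\alpha(x)\}\subset S$. Cut this domain at $x=\pm\ell$ and close it smoothly with two symmetric convex caps of a fixed shape. Choose $\ell$ so that the resulting domain $\Omega_\alpha\subset S_\eps$ has area $V_0/\eps$. Then $\ell\sim V_0/(4\eps)$, and $\Omega_\alpha$ is star-shaped.

\begin{lem}\label{l:LS}
Fix $a_*$ small and $\varrho$ as in \eqref{e:Phi}. For all small $\eps$ and all $|\alpha|\le\varrho$, problem \eqref{e:P} on $\Omega_\alpha$ with $V=V_0$ has the following properties.
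\begin{itemize}
\item[(R1)] There is a smooth curve $\hh_a$, $|a|\le a_*$, satisfying \eqref{e:curve}, along which $Q_{\hh_a}$ is negative definite on $\{1,e_0\}^\perp$.
\item[(R2)] The function $F_\alpha(a)=\cE(\hh_a)$ depends continuously on $\alpha$ in $C^{2m}[-a_*,a_*]$. In this norm, $F_\alpha=\mathrm{const}-\eps\Phi_\alpha+O(\eps^2)$, uniformly in $\alpha$.
\item[(R3)] Every maximizer equals $f_{\hh_a}$ for some $|a|<a_*$ and satisfies (F1).
\end{itemize}
\end{lem}

\begin{proof}
Write $\Omega=\Omega_\alpha$ and $b=b_\alpha$.

\emph{Step 1: the kernels.} Fix $y_0<1$. Uniformly for $P,P'\in\{|y|\le y_0\}$, we have Hadamard's expansions
\begin{align*}
(G_S-G_{S_\eps})(P,P')&=\eps\sum_\pm\int b(x)\cP_\pm(x,P)\cP_\pm(x,P')\,dx+O(\eps^2),\\
(w_S-w_{S_\eps})(P)&=\eps\sum_\pm\int b(x)\cP_\pm(x,P)\,dx+O(\eps^2).
\end{align*}
To see this, note that each sum is harmonic in $P$ with boundary data bounded in $C^2$, so it is uniformly Lipschitz on $\overline S$. Each remainder is thus a bounded harmonic function in $S_\eps$, and its boundary values are $O(\eps^2)$ by Taylor's formula. Consequently, for $D\subset\{|y|\le y_0\}$ of bounded area,
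\begin{equation}\label{e:Had}
\cE_{S_\eps}(D)=\cE_S(D)-\eps\int b\,q_D+O(\eps^2).
\end{equation}
Comparison with $\cosh x\cos y$ gives $0\le w_{S_\eps}-w_\Omega\le C\exp(|x|-\ell)$. The same bound holds for $G_{S_\eps}-G_\Omega$ when the pole lies in a fixed compact set. So on compact subsets of $S$ the expansions hold with $\Omega$ in place of $S_\eps$. They hold with all derivatives, because the remainders are harmonic in each variable.

\emph{Step 2: the curve.} This is the usual Lyapunov--Schmidt reduction near a manifold of critical points; cf.\ \cite{AB}. Let $Z=\{1,e_0\}^\perp\cap C^1(\T)$, and let $\Pi$ be the $L^2$-orthogonal projection onto $Z$. By Lemma~\ref{l:pot}(iii), $\Pi\cG_S'(h^0)|_Z$ is Fredholm of index zero. It is injective by Lemma~\ref{l:nondeg}, hence invertible. Since $\cS_{h^0}$ is compact on $L^2$, the form $-Q_{h^0}$ is also $L^2$-coercive on $\{1,e_0\}^\perp$. Both properties survive small changes of $h$ in $C^1$ and small smooth changes of the kernels.

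The function $\cG_S(h_a^0)$ is constant. For small $a_*$, the implicit function theorem therefore gives a locally unique solution $\xi(a)\in Z$ of
\[
\Pi\,\cG_\Omega(h_a^0+\xi)=0,\qquad|a|\le a_* .
\]
It is smooth in $a$, continuous in $\alpha$, and $O(\eps)$ in $C^{2m}([-a_*,a_*];Z)$. The curve $\hh_a=h_a^0+\xi(a)$ satisfies (R1). Each $h_a^0$ is a constrained critical point of $\cE_S$ with value $M(V_0)$, so $\cE_S(\hh_a)=M(V_0)+O(\eps^2)$ in $C^{2m}$. Step~1 now gives (R2).

\emph{Step 3: the maximizers.} It suffices to prove (R3) along a subsequence of any sequence of maximizers $D_\eps=\{u_\eps>c_\eps\}$ with $\eps\to0$ and $\alpha=\alpha_\eps\to\bar\alpha$. We have
\begin{equation}\label{e:lower}
M(V_0)\ge\cE_S(D_\eps)\ge\cE_\Omega(D_\eps)\ge\cE_\Omega(D^0)=M(V_0)-\eps\Phi_{\bar\alpha}(0)+o(\eps).
\end{equation}
By Lemmas~\ref{l:strip} and~\ref{l:nondeg}, $D_\eps-(a_\eps,0)\to D^0$ in $L^1$ for suitable $a_\eps$.

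We claim that $\ell-|a_\eps|\to\infty$. Otherwise, along a subsequence, the translated domains lie in a fixed half-strip $S'$. Then
\[
\liminf\big(\cE_S(D_\eps)-\cE_\Omega(D_\eps)\big)\ge f_-\int_{D^0}(w_S-w_{S'})>0,
\]
which contradicts \eqref{e:lower}.

The state of $D_\eps$ in $S$ exceeds $u_\eps$ by a harmonic function lying between $0$ and $f_+(w_S-w_\Omega)\le C(\eps+\exp(|x|-\ell))$. Hence the translates of $u_\eps$ converge to $u^0$ in $C^1_{\rm loc}(S)$ and are everywhere at most $u^0+o(1)$. It follows that $c_\eps\to c_0$. Since $c_0>f_-/2$, the superlevel sets of $u^0$ at nearby levels are relatively compact in $S$. The implicit function theorem then gives $D_\eps-(a_\eps,0)=D_h$ with $h\to h^0$ in $C^1$.

We can now apply \eqref{e:Had} to $D_\eps$:
\[
\cE_\Omega(D_\eps)\le\cE_{S_\eps}(D_\eps)\le M(V_0)-\eps\Phi_{\bar\alpha}(a_\eps)+o(\eps).
\]
By \eqref{e:lower} and \eqref{e:Phi}, eventually $|a_\eps|<a_*/2$. The map $(a,\xi)\mapsto h_a^0+\xi$, $\xi\in Z$, is a local chart of $\{\int h=V_0\}$. So $D_\eps$ is described by $h_a^0+\xi$ with $a-a_\eps\to0$ and $\xi\to0$. Its state is constant on its boundary, which forces $\xi=\xi(a)$. The convergence of the states also gives (F1).
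\end{proof}

\subsection{Arbitrary volume fractions}\label{s:alldelta}
Lemma~\ref{l:LS} has volume fraction $\delta=\eps$. To reach any $\delta$, we attach a large disc, which the maximizer almost fills.

\begin{lem}\label{l:alldelta}
Let $\delta\in(0,1)$, and fix $a_*$ small and $\varrho$ as in \eqref{e:Phi}. For all small $\eps$ there are smooth bounded simply connected domains, indexed by $|\alpha|\le\varrho$, on which \eqref{e:P} with volume fraction $\delta$ satisfies (R1)--(R3). Here $\T$ consists of two circles, and $e_0$ is extended by zero to the second.
\end{lem}

\begin{proof}
\emph{Step 1: a disjoint disc.} Let $\mathbb D$ be a disc of radius $R=1/\eps$, and put $V=\pi R^2+V_0/2$. Consider sets of area $V$ in $\Omega_\alpha\sqcup\mathbb D$. If the part in $\Omega_\alpha$ has area $W$, then the uncovered area of $\mathbb D$ is $Y=W-V_0/2\ge0$. By Schwarz symmetrization, the unique best part in $\mathbb D$ is a concentric disc. Let $\Psi_R(W)$ be its energy, normalized by $\Psi_R(V_0/2)=0$. The value of its state on the interface is
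\[
-\Psi_R'(W)=\frac{f_-Y}{4\pi}-\frac{\beta(\pi R^2-Y)}{4\pi}\log\Big(1-\frac Y{\pi R^2}\Big).
\]
Thus $\Psi_R\le-f_-Y^2/(8\pi)$. On bounded intervals, $\Psi_R=\Psi+O(\eps^2)$ with all derivatives, where $\Psi(W)=-2\mu(W-V_0/2)^2$.

The problem is now to maximize $\cE_{\Omega_\alpha}(D)+\Psi_R(|D|)$ over $D\subset\Omega_\alpha$ with $|D|\ge V_0/2$. Observe that
\[
M(W)+\Psi(W)=\big(M(W)-\mu W^2\big)-\mu(W-V_0)^2+\mathrm{const}.
\]
So the maximizers of $\cE_S(D)+\Psi(|D|)$ are exactly the translates of $D^0$. The Hessian at $h^0$ is $Q_{h^0}-4\mu(\int\cdot)^2$, which is negative definite on $e_0^\perp$ by Lemma~\ref{l:nondeg}.

Step~2 of the previous proof therefore applies to the penalized functional, with $Z=e_0^\perp\cap C^1$ and with gradient $\cG(h)+\Psi_R'(\int h)$. In Step~3, the quadratic upper bound on $\Psi_R$ keeps $|D_\eps|$ bounded. The last display then gives $|D_\eps|\to V_0$ and $\cE_S(D_\eps)\to M(V_0)$. The rest of that step is unchanged once the penalty is added to each energy and $M(V_0)$ is replaced by $M(V_0)+\Psi(V_0)+O(\eps^2)$.

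Complete each set on the resulting curve by its concentric disc, of radius $r<R$. The state equals $-\Psi_R'$ on the second circle, and it equals $-\Psi_R'$ plus a multiple of $e_0$ on the first. So \eqref{e:curve} holds. On the second circle $n=f_+/2$, and $\cS$ acts on the Fourier modes of order $j\ge1$ with eigenvalue
\[
\frac\beta{2j}\big(1-(r/R)^{2j}\big)<\frac{f_+}2 .
\]
The constant mode is accounted for by $\Psi_R''$. Hence $Q$ is negative definite on $\{1,e_0\}^\perp$, and (R1)--(R3) hold on $\Omega_\alpha\sqcup\mathbb D$. Both blocks of $\cG'(\hh_a)$ are Fredholm of index zero on $C^1$, the first being a small perturbation of $\cG_S'(h^0)$. So $\Pi\cG'(\hh_a)$ is again invertible on $\{1,e_0\}^\perp\cap C^1$.

\emph{Step 2: a thin channel.} Fix $\eps$ so small that $V/\delta>\pi R^2+V_0/\eps$. Join the right cap of $\Omega_\alpha$ to $\mathbb D$ by a straight channel of width $d$, and fill in the corners smoothly at scale $d$. Choose the length so that the resulting simply connected domain $\Omega^d$ has area $V/\delta$. We identify the disc with $\mathbb D$ by translation.

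Koebe's theorems give $G_{\Omega^d}(P,P')\le C(\operatorname{dist}(P,\partial\Omega^d)/|P-P'|)^{1/2}$. Since the area is fixed, all states are $O(\sqrt d)$ in the channel. By the maximum principle, on $\Omega_\alpha\sqcup\mathbb D$ they differ by $O(\sqrt d)$ from the states of the disconnected problem. The difference of the Green functions is nonnegative and harmonic in each variable, and its integral is $O(\sqrt d)$. It therefore tends to zero locally with all derivatives as $d\to0$, uniformly in $\alpha$. So does the difference of the torsion functions. By the implicit function theorem the curve persists, with convergence in $C^{2m}$. This proves (R1) and (R2) for small $d$.

Finally, let $d\to0$ and $\alpha\to\bar\alpha$, and take maximizers on $\Omega^d$. The channel contributes $o(1)$ to the energy. Thus any weak-$*$ limit on $\Omega_{\bar\alpha}\sqcup\mathbb D$ maximizes $\cE$ among densities $0\le\rho\le1$ of mass at most $V$. By strict monotonicity and strict convexity, it is the indicator of a maximizer of area $V$. This maximizer lies on the curve of Step~1 with $|a|<a_*$ and satisfies (F1). The states converge uniformly and in $C^1_{\rm loc}$, so the thresholds converge and the interfaces converge in $C^1$. Local uniqueness in the implicit function theorem gives (R3).
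\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:domain}]
Use the domains of Lemma~\ref{l:alldelta}, or, for small $\delta$, the star-shaped domains of Lemma~\ref{l:LS} with $\eps=\delta$. By (R2) and \eqref{e:Phi}, the map
\[
\alpha\longmapsto\alpha+\eps^{-1}\big(F_\alpha'(0),\dots,F_\alpha^{(p)}(0)\big)
\]
is continuous and of size $O(\eps)$ on the ball $|\alpha|\le\varrho$. For small $\eps$, Brouwer's theorem gives a fixed point. For this $\alpha$, the first $2m-1$ derivatives of $F_\alpha$ vanish at $0$, while $F_\alpha^{(2m)}<0$ on $[-a_*,a_*]$. So $0$ is the only maximum point of $F_\alpha$. By (R3), $f_{\hh_0}$ is the unique maximizer of \eqref{e:P} and satisfies (F1). Properties (F2) and (F3) follow from (R1) and the Taylor expansion of $F_\alpha$.
\end{proof}

\section{Discussion and Future Directions}\label{s:disc}
In the plane, uniqueness of the maximizer and smoothness of the domain and the interface do not imply geometric convergence, however low the contrast is. On our domains, for large $m$ and the initial densities of Theorem~\ref{t:rate}(i), Nesterov's weights double the exponent of RM, while constant weights leave it unchanged. This reverses the one-dimensional picture in \cite{KMO26}, where the best constant weight is asymptotically faster than Nesterov's weights. The examples also show that the assumption of infinitely many restarts in \cite[Theorem~2.1]{KMO26} can fail on an open set of initial densities. Finally, on these domains a stability estimate $J^*-J(f)\ge c\|f-f^*\|_{L^1}^s$ requires $s\ge2m$, so no single exponent $s$ works for all smooth domains.

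Several questions remain. We have not proved upper bounds of order $1/k$ and $1/k^2$ on general domains, and the threshold $m\ge289$ has not been optimized. The domains are finely tuned and are not convex; it would be interesting to know whether convexity excludes flat maximizers. Lemma~\ref{l:nodal} uses planar topology, so higher dimensions need another nondegeneracy argument. We have not treated the eigenvalue problem. Our lower bounds also do not cover weights larger than one or methods with longer memory, which may recover a geometric rate.

\end{document}
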